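\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}_V}

\title{Banded differentiation matrices and anharmonic oscillators: sharp bounds on stiffness and simultaneous orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basis which is orthogonal both in $\mathrm{L}_2(\RR)$ and with respect to the Hamiltonian form of a Schr\"odinger operator must consist of eigenfunctions. We ask how close to this ideal one can come with a fixed orthonormal system whose differentiation matrix has $2r+1$ diagonals. The potential is continuous, nonnegative and asymptotic to $|x|^\alpha$, where $\alpha\geq2$.

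We prove that the upper limit of the ratio between the largest eigenvalue of the $N\times N$ Galerkin matrix and the true $N$th eigenvalue is at least $\max\{1,\rho_\alpha/r\}^{2\alpha/(\alpha+2)}$, where $\rho_\alpha=\Gamma(\frac1\alpha)/[\sqrt\pi\,\Gamma(\frac12+\frac1\alpha)]$. For every $\alpha\geq 2$ and $r$ we construct a basis attaining this bound. The Hamiltonian form can be made asymptotically diagonal, with a nondecreasing diagonal, if and only if $r\geq\rho_\alpha$.

For T-systems, the case $r=1$, we also find the least asymptotic condition number of the Hamiltonian form, over all seeds and all nondecreasing diagonal scalings. For the quartic potential it is approximately $3.655$, whereas five diagonals achieve the value $1$.
\end{abstract}

\section{Introduction}

\subsection{Spectral methods for anharmonic oscillators}

This paper concerns spectral methods for the linear Schr\"odinger equation
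\[
 \ii\frac{\partial u}{\partial t}=-\frac{\partial^2u}{\partial x^2}+V(x)u,\qquad x\in\RR .
\]
We assume throughout that
\begin{equation}\label{V}
 V\in \mathrm{C}(\RR),\qquad V\geq0,\qquad \lim_{|x|\to\infty}\frac{V(x)}{|x|^\alpha}=1,\qquad \alpha\geq2 .
\end{equation}
The flow conserves the $\mathrm{L}_2$ norm $\|u\|$ and the Hamiltonian
\[
 H[u]=\int_{-\infty}^\infty\bigl(|u'|^2+V|u|^2\bigr)\D x,
\]
whose domain we denote by $\HH$.

Iserles \& Webb (2019, 2026) advocate orthonormal bases with a tridiagonal, skew-Hermitian differentiation matrix. These are the \emph{T-systems}, and each is generated from a seed $\varphi_0$ by the differential Lanczos algorithm. In Subsection~4.2 of the 2026 paper they prove that no basis is orthonormal for both invariants, and that a basis which is merely orthogonal for both consists of eigenfunctions. They then orthonormalise the derivatives of a seed with respect to $H$, obtaining \emph{H-systems}. Their computations, which include $V(x)=x^4$, lead them to suggest in Subsection~4.5 that an H-system only narrowly fails to be a T-system and to be orthogonal in $\mathrm{L}_2$.

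This raises a quantitative question. The seed is an arbitrary function, and we may tailor it to $V$. How near to simultaneous orthogonality can the \emph{best} seed bring us, and what is gained by allowing a few more diagonals?

\subsection{Stiffness and distortion}

\begin{definition}
An \emph{$r$-banded system} is an $\mathrm{L}_2(\RR)$-orthonormal sequence $\Phi=\{\varphi_n\}_{n\geq0}\subset\HH$ such that $\varphi_n'\in\mathrm{span}\{\varphi_m:|m-n|\leq r\}$ for all $n$. If it is complete in $\mathrm{L}_2(\RR)$ we call it an \emph{$r$-banded basis}. A T-system is a $1$-banded system.
\end{definition}

The functions may be complex-valued. Let $\UU_N=\mathrm{span}\{\varphi_0,\ldots,\varphi_{N-1}\}$, let $P_N$ be the orthogonal projection onto $\UU_N$, and set
\[
 B_N=\max_{0\neq u\in\UU_N}\frac{H[u]}{\|u\|^2},\qquad
 J_N=\inf_{0\neq u\in\HH,\ u\perp\UU_N}\frac{H[u]}{\|u\|^2}.
\]
Thus $B_N$ is the largest eigenvalue of the Galerkin matrix, which limits the step size of an explicit integrator, while $J_N$ is the lowest energy that the method misses. If $\lambda_1<\lambda_2<\cdots$ are the eigenvalues of $-\mathrm{d}^2/\mathrm{d}x^2+V$, the min--max principle gives $B_N\geq\lambda_N$ and $J_N\leq\lambda_{N+1}$. We write
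\[
 \beta=\frac2\alpha,\qquad \theta=\frac{\beta}{1+\beta}=\frac{2}{\alpha+2},\qquad
 \rho_\alpha=\frac{\Gamma(\frac1\alpha)}{\sqrt\pi\,\Gamma(\frac12+\frac1\alpha)} .
\]
The region $\xi^2+|x|^\alpha\leq R^2$ has area $2\pi\theta\rho_\alpha R^{1+\beta}$. Hence Weyl's law (Reed \& Simon 1978, Section~XIII.15), together with comparison of $V$ with $(1\pm\varepsilon)|x|^\alpha\pm C$, yields
\begin{equation}\label{weyl}
 \lambda_N\sim\left(\frac{N}{\theta\rho_\alpha}\right)^{2(1-\theta)},\qquad 2(1-\theta)=\frac{2\alpha}{\alpha+2}.
\end{equation}

\begin{definition}
The \emph{stiffness} of $\Phi$ is $\sigma(\Phi)=\limsup_{N\to\infty}B_N/\lambda_N$. If $\Phi$ is complete, its \emph{distortion} $\kappa(\Phi)$ is the infimum of all $\kappa$ for which there exist $C$ and $0<\Lambda_0\leq\Lambda_1\leq\cdots$ such that
\[
 \frac1\kappa\sum_{n=0}^\infty\Lambda_n|\langle u,\varphi_n\rangle|^2-C\|u\|^2\leq H[u]\leq\sum_{n=0}^\infty\Lambda_n|\langle u,\varphi_n\rangle|^2+C\|u\|^2,\qquad u\in\HH .
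\]
\end{definition}

Distortion is an asymptotic condition number of $H$ after a nondecreasing diagonal scaling, and $\kappa(\Phi)=1$ is the asymptotic form of simultaneous orthogonality. The last display implies $B_N\leq\Lambda_N+C$ and $J_N\geq\Lambda_N/\kappa-C$. Therefore
\begin{equation}\label{chain}
 \kappa(\Phi)\geq\limsup_{N\to\infty}\frac{B_N}{J_N}\geq\sigma(\Phi)\geq1 .
\end{equation}

\subsection{Earlier work and an outline}

Spurious large eigenvalues are familiar in spectral methods. Weideman \& Trefethen (1988) analysed them for polynomial methods on an interval, and Manni, Sande \& Speleers (2022) removed them from spline methods. Fitting a basis to a region of phase space is an established practice in molecular dynamics, see for example Larsson, Hartke \& Tannor (2016). Banded differentiation matrices for polynomials multiplied by a Freud weight in the physical variable feature in Iserles (2023). We know of no earlier bound on stiffness or distortion that applies to all seeds, beyond the qualitative theorems of Iserles and Webb quoted above. The tools that we borrow are credited where they are used.

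In Section~2 we prove that, subject to \eqref{V}, every $r$-banded system has
\[
 \sigma(\Phi)\geq\max\{1,\rho_\alpha/r\}^{2\alpha/(\alpha+2)} .
\]
In Section~3 we construct bases that attain this bound, and deduce that an $r$-banded basis of distortion $1$ exists precisely when $r\geq\rho_\alpha$. In Section~4 we prove that the least distortion of a complete T-system is
\begin{equation}\label{kappa}
 \kappa_\alpha=\frac{1}{\min_{0\leq t\leq1}\,[t^2+v(t)^\alpha]},\qquad\text{where}\quad
 v(t)=\beta\int_{|t|}^1\frac{s^\beta\D s}{\sqrt{s^2-t^2}},
\end{equation}
and derive a lower bound with the same constant for H-systems. We have $\kappa_2=1$, but $\kappa_\alpha>1$ for every $\alpha>2$.

All these statements concern a single system $\Phi$, independent of $N$. We write $A=-\ii\,\mathrm{d}/\mathrm{d}x$, and $\hat u$ is the unitary Fourier transform of $u$.

\section{A barrier on stiffness}

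\subsection{The speed of a translate}

Translation is generated by $A$. If the matrix $A_{m,n}=\langle A\varphi_n,\varphi_m\rangle$ is banded and its entries are not large, the expansion coefficients of $\varphi_0(\,\cdot-t)$ move slowly towards high indices. The space $\UU_N$ then contains functions located far away, where $V$ is large. We make this precise with a moving cutoff, as in the maximal velocity estimates of Sigal and Soffer (see Arbunich, Pusateri, Sigal \& Soffer 2021). The sharp constant comes from Bernstein's inequality.

\begin{lemma}\label{speed}
Let $\Phi$ be $r$-banded and suppose that $\|u'\|\leq bN^{1-\theta}\|u\|$ for all $u\in\UU_N$ and all large $N$. If $c>r\theta b$ and $N=\lceil(ct)^{1/\theta}\rceil$, then $\|P_N\varphi_0(\,\cdot-t)\|\to1$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Set $c_0=r\theta b$ and $\varepsilon=(c-c_0)/2$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. For $0\leq\tau\leq t$ define
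\[
 \zeta_n=\frac{n^\theta-c_0\tau}{t},\qquad G(\tau)=\sum_n\chi(\zeta_n)\langle\,\cdot\,,\varphi_n\rangle\varphi_n,\qquad u_\tau=\varphi_0(\,\cdot-\tau).
\]
The sum is finite, $G(0)\varphi_0=\varphi_0$ and $G(t)\leq P_N$. Moreover,
\[
 \frac{\mathrm{d}}{\mathrm{d}\tau}\langle Gu_\tau,u_\tau\rangle=\frac1t\langle Zu_\tau,u_\tau\rangle,\qquad Z=t\,(G'+\ii[A,G]).
\]
It is therefore enough to prove that $Z\geq-o(1)$, uniformly in $\tau$.

The operator $Z$ has finite rank and vanishes on the orthogonal complement of $\Phi$. Its matrix is $r$-banded, with entries
\[
 Z_{m,n}=-c_0\chi'(\zeta_n)\delta_{m,n}+\ii tA_{m,n}[\chi(\zeta_n)-\chi(\zeta_m)] .
\]
These vanish unless $n\asymp t^{1/\theta}$. Since $A_{m,n}=O(n^{1-\theta})$, they are bounded by a constant $C$.

Fix $L>r$ and let $I$ be a set of at most $L$ consecutive indices, the first being $k\asymp t^{1/\theta}$. Denote principal submatrices by the subscript $I$ and let $\mathsf n=\mathrm{diag}(n)_{n\in I}$. By the mean value theorem,
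\begin{equation}\label{ZI}
 Z_I=|\chi'(\zeta_k)|\bigl(c_0-\theta k^{\theta-1}\,\ii[A_I,\mathsf n]\bigr)+o(1).
\end{equation}
For a unit vector $y$, the function $s\mapsto\langle\ee^{\ii s\mathsf n}A_I\ee^{-\ii s\mathsf n}y,y\rangle$ is a trigonometric polynomial of degree at most $r$, bounded by $\|A_I\|$. Bernstein's inequality for its derivative gives
\[
 \|[A_I,\mathsf n]\|\leq r\|A_I\|\leq rb(k+L)^{1-\theta}.
\]
Hence \eqref{ZI} implies $Z_I\geq-o(1)$, uniformly in $I$ and $\tau$.

Now cut the indices into blocks of length $L$, allowing the first block to be shorter, and discard the entries of $Z$ that join different blocks. Averaging over the $L$ positions of the cuts produces the matrix with entries $(1-|m-n|/L)Z_{m,n}$. This matrix is bounded below by $-o(1)$, and it differs from $Z$ by at most $r(r+1)C/L$ in norm. Since $L$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The lower bound}

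\begin{theorem}\label{lower}
Let $V$ obey \eqref{V}. Every $r$-banded system, complete or not, satisfies
\[
 \sigma(\Phi)\geq\max\{1,\rho_\alpha/r\}^{2\alpha/(\alpha+2)} .
\]
\end{theorem}

\begin{proof}
We may assume that $\sigma(\Phi)<\infty$. Choose $b>0$ with $b^2>\limsup B_N/N^{2(1-\theta)}$. As $\|u'\|^2\leq H[u]$, Lemma~\ref{speed} applies for every $c>r\theta b$. Thus $P_N\varphi_0(\,\cdot-t)$ differs from $\varphi_0(\,\cdot-t)$ by $o(1)$ in norm, and has squared norm $1-o(1)$ on $[t-\sqrt t,\infty)$. Consequently,
\[
 (1-o(1))\,t^\alpha\leq B_N\leq b^2N^{2(1-\theta)}=(1+o(1))\,b^2(ct)^\alpha .
\]
Letting $c\downarrow r\theta b$, we obtain $b^2\geq(r\theta)^{-2\alpha/(\alpha+2)}$. The theorem follows from \eqref{weyl} and $\sigma(\Phi)\geq1$.
\end{proof}

\section{Optimal systems \emph{via} the Fourier transform}

If $\alpha=2$, Hermite functions have $\sigma=\kappa=1$. Indeed, they diagonalise $H$ for $V=x^2$, and \eqref{V} places $V$ between $(1-\varepsilon)x^2-C$ and $(1+\varepsilon)x^2+C$. We therefore assume in Subsections 3.1--3.3 that $\alpha>2$, so that $\beta<1$.

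\subsection{The seed}

We recall some facts on the Ullman distribution (Mhaskar \& Saff 1984, Saff \& Totik 1997) in the normalisation that we need. Extend $v$ from \eqref{kappa} by zero and set
\[
 v_R(\xi)=R^\beta v(\xi/R),\qquad d_R(\xi)=(R^2-\xi^2)_+^{1/\alpha}-v_R(\xi).
\]
For $|\xi|\leq R$ we have
\begin{equation}\label{vR}
 v_R(\xi)=\beta\int_{|\xi|}^R\frac{s^\beta\D s}{\sqrt{s^2-\xi^2}},\qquad
 d_R(\xi)=\beta\int_0^{\sqrt{R^2-\xi^2}}\bigl[y^{\beta-1}-(\xi^2+y^2)^{\frac{\beta-1}2}\bigr]\D y .
\end{equation}
Thus both functions are continuous, nonnegative and nondecreasing in $R$. Also $v(0)=1$ and $v(t)<(1-t^2)^{1/\alpha}$ for $0<t<1$, whence $\kappa_\alpha>1$. The integrals are
\begin{equation}\label{mass}
 \frac1\pi\int v_R=\theta R^{1+\beta},\qquad \frac1\pi\int d_R=(\rho_\alpha-1)\theta R^{1+\beta},
\end{equation}
and in particular $\rho_\alpha>1$.

Let $g_s(z)=\log|z/s+\sqrt{z^2/s^2-1}|$ be the Green function of $\mathbb C\setminus[-s,s]$ with a pole at infinity. By \eqref{vR}, $v_R$ is a mixture of arcsine densities, therefore
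\[
 Y_R(z):=\frac1\pi\int\log\Bigl|1-\frac z\eta\Bigr|\,v_R(\eta)\D\eta=\beta\int_0^Rs^\beta g_s(z)\D s .
\]
For real $\xi$ we have $g_s(\xi)=\operatorname{arccosh}(|\xi|/s)$ if $s<|\xi|$, and $g_s(\xi)=0$ otherwise. Hence
\begin{equation}\label{YQ}
 Y_R\leq Q\ \text{ on }\RR,\qquad Y_R=Q\ \text{ on }[-R,R],
\end{equation}
where
\[
 Q(\xi)=c_\alpha|\xi|^{1+\beta},\qquad c_\alpha=\theta\int_0^1\frac{s^\beta\D s}{\sqrt{1-s^2}} .
\]
Our seed is defined by taking $\hat\varphi_0$ to be a multiple of
\begin{equation}\label{seed}
 F(\xi)=\exp\bigl(-c_\alpha(1+\xi^2)^{(1+\beta)/2}\bigr).
\end{equation}
This function is analytic and free of zeros in $|\mathrm{Im}\,\xi|<1$, and
\begin{equation}\label{Fstrip}
 |F(\xi+\ii y)|\asymp\ee^{-Q(\xi)},\qquad\xi\in\RR,\quad|y|\leq\tfrac12 .
\end{equation}
For $\alpha=2$ the same formula gives the seed of the Hermite functions.

\subsection{From the seed to $\Phi$}

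We shall see that the differential Krylov spaces of this seed occupy the regions $|x|\leq v_R(\xi)$, $|\xi|\leq R$, of phase space. These fall short of $\xi^2+|x|^\alpha\leq R^2$ by the amount $d_R(\xi)$. We make up as much of the deficit as the bandwidth permits by inserting poles, as in rational Krylov methods (Ruhe 1984). That alternating polynomial and rational steps produce a banded matrix is known from extended Krylov methods (Jagels \& Reichel 2009).

Define $\gamma\in[0,1]$, $w_R$ and $\Omega_R$ by
\[
 1+\gamma(\rho_\alpha-1)=\min\{r,\rho_\alpha\},\qquad w_R=v_R+\gamma d_R,
\]
\[
 \Omega_R=\{(x,\xi):|\xi|\leq R,\ |x|\leq w_R(\xi)\}.
\]
By \eqref{vR},
\begin{equation}\label{grow}
 w_{R'}(\xi)-w_R(\xi)\geq R'^\beta-R^\beta,\qquad|\xi|\leq R\leq R'.
\end{equation}

Let $m_0=0$ and $m_k=\lceil\ee^{\sqrt k}\rceil$ for $k\geq1$, and define $R_k$ by $\theta R_k^{1+\beta}=m_k$. The positive measure
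\[
 \frac{\gamma}{2\pi}(d_{R_k}-d_{R_{k-1}})\D\xi
\]
has mass at most $(r-1)(m_k-m_{k-1})/2$, by \eqref{mass}. The \emph{nodes of the $k$th block} are the points at which its distribution function first reaches the values $1,2,\ldots$. Each node $s$ supplies two poles, $s+\ii$ and $s-\ii$.

We construct nested spaces by
\begin{equation}\label{spaces}
 \UU_N=\{u:\hat u=Fp/q_N,\ p\text{ a polynomial},\ \deg p<N\},\qquad q_0=1 .
\end{equation}
In a \emph{polynomial step} we let $q_{N+1}=q_N$, and in a \emph{pole step} we let $q_{N+1}(\xi)=(\xi-z)q_N(\xi)$ for a pole $z$. The $k$th block consists of $m_k-m_{k-1}$ polynomial steps, each followed by at most $r-1$ pole steps, arranged so that every pole of the block is used once.

Let $\varphi_n$ be a unit vector in $\UU_{n+1}\ominus\UU_n$. It is a Schwartz function. Any $r$ consecutive steps include a polynomial step, so $A\,\UU_N\subset\UU_{N+r}$. Since $A$ is symmetric, $\Phi$ is $r$-banded. If $r=1$ there are no poles, and $\Phi$ is the T-system generated by \eqref{seed}.

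The dimension at the end of the $k$th block is
\begin{equation}\label{Nk}
 N_k=\min\{r,\rho_\alpha\}\,\theta R_k^{1+\beta}+O(k),
\end{equation}
and we note that $k=O(\log^2R_k)$ and $R_{k+1}/R_k\to1$.

\subsection{Localisation in phase space}

In this subsection $N=N_k$, $R=R_k$, $m=m_k$, $q=q_N$ and $k\to\infty$. The polynomial $q$ is real, of degree $N-m$. Let
\[
 \mathcal B(z)=\prod_s\frac{z-s-\ii}{z-s+\ii},
\]
the product being over the nodes of the first $k$ blocks. Uniformly for $\xi\in\RR$,
\begin{align}
 Y_R(\xi\pm\tfrac\ii2)&=Y_R(\xi)+\tfrac12v_R(\xi)+o(R^\beta),\label{Yup}\\
 -\log|\mathcal B(\xi+\tfrac\ii2)|&=\tfrac12\gamma d_R(\xi)+o(R^\beta).\label{Bup}
\end{align}
To see \eqref{Yup}, which holds as $R\to\infty$ through all real values, observe that $Y_R(\xi+\ii y)-Y_R(\xi)$ is the convolution of $v_R$ with $(2\pi)^{-1}\log(1+y^2/\xi^2)$. This kernel has integral $|y|$, and $v$ is uniformly continuous. The left side of \eqref{Bup} is the convolution of the counting measure of the nodes with $\frac12\log[(\xi^2+\frac94)/(\xi^2+\frac14)]$, a kernel of bounded variation and integral $\pi$. The distribution functions of the counting measure and of $(2\pi)^{-1}\gamma d_R\D\xi$ differ by at most $k=o(R^\beta)$, so \eqref{Bup} follows in the same way.

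We also need the uniform estimate
\begin{equation}\label{gauss}
 \int\exp\bigl(\pm\tfrac12w_R(\eta)-\tfrac14(\eta-\xi)^2\bigr)\D\eta\leq\exp\bigl(\pm\tfrac12w_R(\xi)+o(R^\beta)\bigr).
\end{equation}
It is obtained by splitting the integral at $|\eta-\xi|=R^{3/4}$, and it too holds for real $R\to\infty$.

The windowed Fourier transform
\[
 Tu(x,\xi)=\frac{1}{\sqrt{2\pi}\,\pi^{1/4}}\int\hat u(\eta)\,\ee^{-(\eta-\xi)^2/2+\ii x\eta}\D\eta
\]
is an isometry from $\mathrm{L}_2(\RR)$ into $\mathrm{L}_2(\RR^2)$. The two marginals of $|Tu|^2$ are the convolutions of $|u|^2$ and of $|\hat u|^2$ with $\pi^{-1/2}\ee^{-y^2}$. We write $O(R^{-\infty})$ for a quantity that is $O(R^{-j})$ for every $j$. In the next two proofs, $C$ and $\delta$ are positive constants that may depend on $\varepsilon$ but not on $k$ or $u$.

\begin{lemma}\label{outer}
Fix $\varepsilon\in(0,1)$. If $u\in\UU_N$ and $\|u\|=1$, the $\mathrm{L}_2$ norm of $Tu$ outside $\Omega_{(1+\varepsilon)R}$ is $O(R^{-\infty})$, uniformly in $u$.
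\end{lemma}

\begin{proof}
Write $\hat u=Ff$ with $f=p/q$, so that $\|f\ee^{-Q}\|\leq C$. Let $R'=(1+\varepsilon/3)R$ and $R''=(1+2\varepsilon/3)R$.

We first bound $f$ at real points with $|\xi|\geq R'$. Let $\mathcal G$ be the Green function of the complement of $[-R,R]$ in the Riemann sphere, and let $z_j$ be the zeros of $q$. The function
\[
 \log|f|-Y_R-\sum_j\mathcal G(\,\cdot\,,z_j)
\]
is subharmonic in that domain, because $\deg p-\deg q<m$ and $Y_R(z)=m\log|z|+O(1)$ at infinity. By \eqref{YQ} its boundary values are $\log|f\ee^{-Q}|\leq2|f\ee^{-Q}|^{1/2}$. Harmonic measure at $\xi$ has density at most $C(R^2-\eta^2)^{-1/2}$, which is bounded in $\mathrm{L}_{4/3}(-R,R)$. By H\"older's inequality, the function is at most $C$ at $\xi$.

Every $z_j$ is at distance $1$ from $[-R,R]$. Rescaling by $R$ shows that $\mathcal G(\xi,z_j)=o(1)$ uniformly. Therefore $\log|f(\xi)|\leq Y_R(\xi)+o(N)$. On the other hand, $g_s(\xi)\geq\log(|\xi|/s)$ gives $Y_{R'}(\xi)-Y_R(\xi)\geq2\delta N\log(2|\xi|/R)$. For large $k$ we deduce that
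\begin{equation}\label{range}
 |f(\xi)|\,\ee^{-Y_{R'}(\xi)}\leq\left(\frac{R}{2|\xi|}\right)^{\delta N},\qquad|\xi|\geq R' .
\end{equation}
Since $Y_{R'}\leq Q$, the norm of $\hat u$ on $|\xi|\geq R'$ is $O(R^{-\infty})$. By the formula for the marginal, so is the norm of $Tu$ on $|\xi|\geq R''$.

Next, \eqref{YQ} and \eqref{range} show that $\|f\ee^{-Y_{R'}}\|\leq C$. Let $S$ be analytic in the upper half-plane with real part $Y_{R'}$. The function $f\mathcal B\ee^{-S}$ is analytic and bounded there, and is $O(|z|^{-1})$ at infinity. It thus belongs to the Hardy space $\mathrm{H}^2$, with norm at most $C$, and is bounded by $C$ on $\mathrm{Im}\,z=\frac12$. Using \eqref{YQ}, \eqref{Fstrip}, \eqref{Yup} with $R'$ in place of $R$, \eqref{Bup} and $d_R\leq d_{R'}$, we obtain
\[
 |\hat u(\eta\pm\tfrac\ii2)|\leq\exp\bigl(\tfrac12w_{R'}(\eta)+o(R^\beta)\bigr),\qquad\eta\in\RR .
\]
Here the lower sign follows by applying the argument to $\overline{f(\bar z)}$. Move the contour in the definition of $Tu$ to $\mathrm{Im}\,\eta=\frac12\operatorname{sgn}x$. By \eqref{gauss},
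\[
 |Tu(x,\xi)|\leq\exp\bigl(\tfrac12[w_{R'}(\xi)-|x|]+o(R^\beta)\bigr).
\]
If $|\xi|\leq R''$ and $(x,\xi)\notin\Omega_{(1+\varepsilon)R}$ then $|x|\geq w_{R'}(\xi)+\delta R^\beta$, by \eqref{grow}. Integration over this set completes the proof.
\end{proof}

\begin{lemma}\label{inner}
Fix $\varepsilon\in(0,1)$. If $u\perp\UU_N$ and $\|u\|=1$, the $\mathrm{L}_2$ norm of $Tu$ on $\Omega_{(1-\varepsilon)R}$ is $O(R^{-\infty})$, uniformly in $u$.
\end{lemma}

\begin{proof}
Consider the Cauchy transform
\[
 \mathcal C(z)=\frac1{2\pi\ii}\int\frac{\hat u(\eta)F(\eta)}{\eta-z}\D\eta .
\]
Let $f=p/q$ with $\deg p\leq N$, and let $|\mathrm{Im}\,z|=\frac12$. As a function of $\eta$, the quotient $[f(\eta)-f(z)]/(\eta-z)$ is a polynomial of degree less than $N$ divided by $q$. Since $F$ and $q$ are real, $u\perp\UU_N$ implies that
\begin{equation}\label{cauchy}
 |f(z)\,\mathcal C(z)|=\frac1{2\pi}\left|\int\frac{\hat u(\eta)F(\eta)f(\eta)}{\eta-z}\D\eta\right|\leq C\sup_\RR|Ff| .
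\end{equation}

We choose $f$ by the usual discretisation of a potential. Let $p_*$ have degree $m$, with zeros where the distribution function of $\pi^{-1}v_R\D\xi$ first reaches $1,\ldots,m$. For $|\mathrm{Im}\,z|\geq1/R$, the variation of $\eta\mapsto\log|z-\eta|$ over $[-R,R]$ is $O(\log R)$. With a suitable leading coefficient we therefore have
\[
 \log|p_*(z)|=Y_R(z)+O(\log R),\qquad|\mathrm{Im}\,z|\geq1/R .
\]
On the real line, $|p_*(\xi)|\leq|p_*(\xi+\ii/R)|\leq R^C\ee^{Q(\xi)}$.

Take $f=p_*/\mathcal B$ if $\mathrm{Im}\,z=\frac12$ and $f=p_*\mathcal B$ if $\mathrm{Im}\,z=-\frac12$. Both have the form $p/q$ with $\deg p=N$, and $|f|=|p_*|$ on $\RR$. By \eqref{Fstrip}, \eqref{Yup}, \eqref{Bup} and \eqref{cauchy},
\[
 |(\mathcal C/F)(\eta\pm\tfrac\ii2)|\leq\exp\bigl(Q(\eta)-Y_R(\eta)-\tfrac12w_R(\eta)+o(R^\beta)\bigr).
\]
Let $|\xi|\leq(1-\varepsilon)R$. For large $k$ we have $Q(\eta)-Y_R(\eta)\leq\frac14(\eta-\xi)^2$ for all real $\eta$. Indeed, the left side vanishes if $|\eta|\leq R$. Otherwise $|\eta-\xi|\geq\varepsilon|\eta|$, while $Y_R\geq0$ and $Q(\eta)=o(\eta^2)$.

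Finally, $\hat u=(\mathcal C_+-\mathcal C_-)/F$, where $\mathcal C_\pm$ are the boundary values of $\mathcal C$, which belongs to $\mathrm{H}^2$ in each half-plane. Substitute this in $Tu$ and move the two contours to $\mathrm{Im}\,\eta=\pm\frac12$. This is permitted because the Gaussian dominates $1/F$. By \eqref{gauss},
\[
 |Tu(x,\xi)|\leq\exp\bigl(\tfrac12[|x|-w_R(\xi)]+o(R^\beta)\bigr).
\]
On $\Omega_{(1-\varepsilon)R}$ this is at most $\ee^{-\delta R^\beta}$, by \eqref{grow}.
\end{proof}

\subsection{The Hamiltonian form}

\begin{theorem}\label{upper}
Let $V$ obey \eqref{V} and let $r\geq1$. There is an $r$-banded basis $\Phi$ of Schwartz functions, depending only on $\alpha$ and $r$, such that
\begin{enumerate}
\item[(i)] $\sigma(\Phi)=\max\{1,\rho_\alpha/r\}^{2\alpha/(\alpha+2)}$;
\item[(ii)] $\kappa(\Phi)=1$ if $r\geq\rho_\alpha$;
\item[(iii)] if $r=1$, then $\Phi$ is generated by the seed \eqref{seed} and $\kappa(\Phi)\leq\kappa_\alpha$.
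\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha=2$ we take Hermite functions, and otherwise the system of Subsection~3.2. It is complete by Lemma~\ref{inner}, since the sets $\Omega_R$ exhaust $\RR^2$.

Let $\varrho(x,\xi)$ be the least $R$ with $(x,\xi)\in\Omega_R$. Then $|x|=w_\varrho(\xi)$. With $t=\xi/\varrho\in[-1,1]$, this means that $\xi^2+|x|^\alpha=\varrho^2[t^2+w_1(t)^\alpha]$. Since $w_1(t)\leq(1-t^2)^{1/\alpha}$,
\begin{equation}\label{symbol}
 e_*\varrho^2\leq\xi^2+|x|^\alpha\leq\varrho^2,\qquad e_*=\min_{0\leq t\leq1}[t^2+w_1(t)^\alpha].
\end{equation}

Let $\|u\|=1$ and $u^{[k]}=u-P_{N_k}u$. We apply Lemma~\ref{outer} to $P_{N_k}u$, and Lemma~\ref{inner} to the second factor in $\|u^{[k]}\|^2=\langle Tu,Tu^{[k]}\rangle$. The outcome is
\begin{equation}\label{sandwich}
 \iint_{\varrho>(1+\varepsilon)R_k}|Tu|^2-O(R_k^{-\infty})\leq\|u^{[k]}\|^2\leq\iint_{\varrho>(1-\varepsilon)R_k}|Tu|^2+O(R_k^{-\infty}).
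\end{equation}

For nonnegative quadratic forms, write $H_1\simeq H_2$ if, for every $\varepsilon>0$, each is at most $(1+\varepsilon)$ times the other plus $C_\varepsilon\|u\|^2$. Set $\Lambda_n=R_{k+1}^2$ for $N_k\leq n<N_{k+1}$. Multiply \eqref{sandwich} by $R_{k+1}^2-R_k^2$ and sum over $k$. The errors are summable and $R_{k+1}/R_k\to1$, so
\[
 \sum_n\Lambda_n|\langle u,\varphi_n\rangle|^2=\sum_{k\geq0}(R_{k+1}^2-R_k^2)\|u^{[k]}\|^2\simeq\iint\varrho^2|Tu|^2 .
\]
The formulae for the marginals and \eqref{V} give $H[u]\simeq\iint(\xi^2+|x|^\alpha)|Tu|^2$. By \eqref{symbol}, for every $\varepsilon>0$ and $u\in\HH$,
\[
 (e_*-\varepsilon)\sum_n\Lambda_n|\langle u,\varphi_n\rangle|^2-C_\varepsilon\|u\|^2\leq H[u]\leq(1+\varepsilon)\sum_n\Lambda_n|\langle u,\varphi_n\rangle|^2+C_\varepsilon\|u\|^2 .
\]
Hence $\kappa(\Phi)\leq1/e_*$. If $r\geq\rho_\alpha$ then $\gamma=1$ and $e_*=1$. If $r=1$ then $\gamma=0$ and $e_*=1/\kappa_\alpha$. This proves (ii) and (iii).

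Finally, $B_N\leq(1+o(1))\Lambda_N$, and \eqref{Nk} gives $\Lambda_N\sim[N/(\theta\min\{r,\rho_\alpha\})]^{2(1-\theta)}$. Together with \eqref{weyl} and Theorem~\ref{lower}, this proves (i).
\end{proof}

Theorems \ref{lower} and \ref{upper}, together with \eqref{chain}, determine the bandwidth needed for asymptotic simultaneous orthogonality.

\begin{corollary}\label{threshold}
Let $V$ obey \eqref{V}. The following are equivalent: some $r$-banded basis has distortion $1$; some $r$-banded system has stiffness $1$; $r\geq\rho_\alpha$.
\end{corollary}

\section{How nearly can a T-system diagonalise the Hamiltonian?}

Theorem~\ref{lower} bounds distortion from below, but it takes no account of $J_N$. To obtain the sharp constant we exploit the orthogonal polynomials that underlie a T-system. No symmetry of the seed, and no regularity of its recurrence coefficients, is assumed.

\begin{theorem}\label{sharp}
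Let $V$ obey \eqref{V}. Every T-system in $\HH$ satisfies
\[
 \limsup_{N\to\infty}\frac{B_N}{J_N}\geq\kappa_\alpha .
\]
Consequently the least distortion of a complete T-system is $\kappa_\alpha$, and it is attained by the seed \eqref{seed}.
\end{theorem}

The second assertion follows from the first, \eqref{chain} and Theorem~\ref{upper}. For $\alpha=2$ the first is contained in \eqref{chain}. We thus let $\alpha>2$ and assume that
\[
 J_N\geq a^2B_N\quad\text{for all large }N,
\]
where $0<a<1$. We must prove that $a^2\leq t^2+v(t)^\alpha$ on $[0,1]$.

\subsection{Two constraints on the limiting densities}

As $A$ has no eigenvectors, the off-diagonal entries of its matrix are nonzero. After multiplying by unimodular constants we have $\hat\varphi_n=p_n\hat\varphi_0$, where the $p_n$ are the real orthonormal polynomials for $|\hat\varphi_0|^2\D\xi$ (Iserles \& Webb 2019).

Let $N(R)=\max\{N:B_N\leq R^2\}$, which is $O(R^{1+\beta})$ by \eqref{weyl}. For $N=N(R)$ and large $R$,
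\begin{equation}\label{next}
 J_{N+1}\geq a^2R^2,\qquad B_{N+1}\leq a^{-2}\lambda_{N+2}=O(R^2).
\end{equation}
Put $M=R^{1+\beta}/\pi$ and
\[
 f_{R,s}(y)=\frac RM\sum_{n<N(sR)}|\hat\varphi_n(Ry)|^2 .
\]
For fixed $s$, these densities have bounded masses and bounded second moments. We can therefore let $R\to\infty$ along a sequence on which $f_{R,s}\D y$ converges weakly to a measure $\mu_s$, for every rational $s>0$.

\begin{lemma}\label{envelope}
The measure $\mu_s$ has a density $W_s$, and almost everywhere
\begin{equation}\label{env}
 (a^2s^2-y^2)_+^{1/\alpha}\leq W_s(y)\leq(s^2-y^2)_+^{1/\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
We count eigenvalues in the manner of Landau (1967). Let $I$ be a compact interval whose endpoints are not atoms of $\mu_s$, and let $\ell>0$. Write $N=N(sR)$ and $P=P_N$. Let $E$ be the projection onto frequencies in $RI$, and $X$ the projection onto functions supported in $|x|\leq\ell R^\beta$.

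If $0\leq K\leq1$ and $\operatorname{tr}(K-K^2)=o(M)$, then $K$ has $\operatorname{tr}K+o(M)$ eigenvalues above any fixed level in $(0,1)$. This applies to $EXE$, whose trace is $\ell|I|M$: integrating the square of the sine kernel gives $\operatorname{tr}(K-K^2)=O(\log M)$.

It also applies to $EPE$, whose trace is $(\mu_s(I)+o(1))M$. Indeed, let $P(\xi,\eta)$ be the kernel of $P$ in Fourier space. Tridiagonality gives
\[
 \iint(\xi-\eta)^2|P(\xi,\eta)|^2\D\xi\D\eta=2|A_{N,N-1}|^2\leq2s^2R^2 .
\]
Hence, for $K=EPE$ and any $\delta>0$,
\[
 \operatorname{tr}(K-K^2)=\int_{\xi\in RI}\int_{\eta\notin RI}|P(\xi,\eta)|^2\leq\frac{2s^2}{\delta^2}+M\int_{\operatorname{dist}(y,\partial I)\leq\delta}f_{R,s}\D y ,
\]
and so this trace is $o(M)$. The same count holds for $PEP$, which has the same nonzero eigenvalues, and for $EP_{N+1}E$, which differs from $EPE$ by rank at most one.

Suppose that $\ell|I|<\mu_s(I)$, and fix a small $\delta>0$. For large $R$, the operator $PEP$ has more eigenvalues above $1-\delta$ than $EXE$ has above $\delta$. So there is a unit vector $u\in\UU_N$ with $\|Eu\|^2\geq1-\delta$ and $\|XEu\|^2\leq\delta$. Then $\|Xu\|^2\leq4\delta$, and
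\[
 s^2R^2\geq H[u]\geq(1-\delta)R^2\min_Iy^2+(1-4\delta-o(1))\,\ell^\alpha R^2 .
\]
Therefore $\ell^\alpha\leq s^2-\min_Iy^2$.

Suppose instead that $\ell|I|>\mu_s(I)$. In the same way there is a unit vector $g=Eg$ with $\|Xg\|^2\geq1-\delta$ and $\|P_{N+1}g\|^2\leq\delta$. Let $u(x)=\chi(x/R^\beta)g(x)$, where $0\leq\chi\leq1$ is smooth, equals $1$ on $[-\ell,\ell]$ and vanishes outside $[-\ell-\delta,\ell+\delta]$. Then
\[
 \|u-g\|\leq\sqrt\delta,\qquad\|P_{N+1}u\|\leq2\sqrt\delta,\qquad H[u]\leq R^2\bigl(\max_Iy^2+(\ell+\delta)^\alpha+o(1)\bigr).
\]
By \eqref{next}, $H[P_{N+1}u]=O(\delta R^2)$. We test $J_{N+1}\geq a^2s^2R^2$ with $u-P_{N+1}u$, and let first $R\to\infty$ and then $\delta\to0$. This gives $\ell^\alpha\geq a^2s^2-\max_Iy^2$.

We have shown that $\mu_s(I)/|I|$ lies between $(a^2s^2-\max_Iy^2)_+^{1/\alpha}$ and $(s^2-\min_Iy^2)_+^{1/\alpha}$ for all such intervals $I$, and the lemma follows.
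\end{proof}

The second constraint expresses the fact that the same seed serves for every $N$. It is analogous to the monotonicity of equilibrium measures in a fixed external field (Buyarov \& Rakhmanov 1999). Define the continuous functions
\[
 \Psi_s(y)=\frac1\pi\int\log\Bigl|1-\frac y\eta\Bigr|\,W_s(\eta)\D\eta .
\]

\begin{lemma}\label{potential}
If $0<s<s'$ are rational, then
\begin{equation}\label{pot}
 \Psi_{s'}\geq\Psi_s\ \text{ on }\RR,\qquad\Psi_{s'}=\Psi_s\ \text{ on }[-as,as].
\end{equation}
\end{lemma}

\begin{proof}
Let $N=N(sR)$, and let $Ry_1,\ldots,Ry_N$ be the zeros of $p_N$. They are the eigenvalues of the compression $A_N$ of $A$ to $\UU_N$, so $|y_j|\leq s$. On $\UU_N$, the operator $P_N(A-z)^{-1}P_N-(A_N-z)^{-1}$ has rank at most one and norm at most $2/|\mathrm{Im}\,z|$. Taking traces, we see that the Stieltjes transforms of $M^{-1}\sum_j\delta_{y_j}$ and $f_{R,s}\D y$ have the same limit. Thus $M^{-1}\sum_j\delta_{y_j}\to\mu_s$ (compare Simon 2009), and the logarithmic potentials converge locally in $\mathrm{L}_1$.

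The Christoffel--Darboux formula and the partial fraction expansion of $p_{N-1}/p_N$ give
\[
 K_{R,s}(y):=\sum_{n<N}p_n(Ry)^2=C_{R,s}\prod_j(y-y_j)^2\sum_j\frac{\omega_j}{(y-y_j)^2},
\]
where $C_{R,s}>0$, $\omega_j>0$ and $\sum_j\omega_j=1$. On a bounded interval the last sum is bounded below by a positive constant. It is at most $M^4$ outside a set of measure $O(1/M)$. Consequently there are constants $C_R$ such that, locally in measure,
\begin{equation}\label{hR}
 h_R:=\frac1M\log\frac{K_{R,s'}}{K_{R,s}}=D+C_R+o(1),\qquad D=2\pi(\Psi_{s'}-\Psi_s).
\end{equation}
Since $h_R\geq0$ and $D$ is continuous, $\liminf C_R\geq-D(y)$ for every $y\in\RR$.

Let $I\subset(-as,as)$ be a compact interval of positive length, so that $\mu_s(I)>0$ by \eqref{env}. Split each $\varphi_n$, $n<N$, into its parts in $|x|\leq\ell R^\beta$ and in $|x|>\ell R^\beta$. Apply Bessel's inequality to the first parts and $H[\varphi_n]\leq s^2R^2$ to the second. This yields
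\[
 f_{R,s}\leq2\ell+e_R,\qquad e_R\geq0,\qquad\int e_R=O(\ell^{-\alpha}).
\]
Fixing $\ell$ large, we obtain $\int_I\min\{f_{R,s},2\ell\}\geq\mu_s(I)/2$ for large $R$. Hence there is $\delta>0$, independent of $R$, such that $f_{R,s}\geq\delta$ on a subset of $I$ of measure at least $2\delta$. By Markov's inequality, $f_{R,s'}\leq C/\delta$ outside a set of measure $\delta$. On a subset of $I$ of measure at least $\delta$ we therefore have
\[
 \frac{K_{R,s'}}{K_{R,s}}=\frac{f_{R,s'}}{f_{R,s}}\leq\frac C{\delta^2},
\]
and so $h_R=O(1/M)$ there. By \eqref{hR}, $\limsup C_R\leq-\min_ID$.

Thus $\min_ID\leq D(y)$ for every such $I$ and every $y$. It follows that $D$ attains its global minimum at each point of $[-as,as]$. As $D(0)=0$, the lemma is proved.
\end{proof}

\subsection{The extremal problem}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Consider all families $(W_s)$, indexed by the positive rationals, that obey \eqref{env} and \eqref{pot}. By the two lemmas they form a nonempty convex set, which is compact in the product of the weak topologies of $\mathrm{L}_2(\RR)$. It is preserved by the reflection $y\mapsto-y$ and by the scalings
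\[
 W_s(y)\mapsto q^{-\beta}W_{qs}(qy),\qquad q>0\text{ rational}.
\]
These continuous linear maps commute, so the Markov--Kakutani theorem provides a common fixed point. We may thus assume that $W_s(y)=s^\beta W(y/s)$ with $W$ even.

Write $\Psi=\Psi_1$, so that $\Psi_s(y)=s^{1+\beta}\Psi(y/s)$. By \eqref{pot} and continuity, $\Psi/Q$ is nonincreasing on $(0,\infty)$ and equals a constant $\tau$ on $(0,a]$. Set
\[
 Z=W-\tau v,\qquad\Delta=\Psi-\tau Y_1 .
\]
The function $Z$ is bounded and supported in $[-1,1]$, and $\Delta$ is its potential. Hence $\Delta$ is locally absolutely continuous and $\Delta'$ is the Hilbert transform of $Z$. By \eqref{YQ}, $\Delta=Q\cdot(\Psi/Q-\tau)$ on $[-1,1]$. Therefore $\Delta$ is even, vanishes on $[-a,a]$ and is nonincreasing on $[a,1]$.

We recover $Z$ by the classical inversion of the finite Hilbert transform. The function
\[
 h(z)=\frac{1}{\pi\sqrt{z^2-1}}\int_{-1}^1\frac{Z(\eta)}{z-\eta}\D\eta
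\]
belongs to the Hardy space $\mathrm{H}^p$ of the upper half-plane for $1<p<2$. Its boundary values are $-(Z+\ii\Delta')/\sqrt{1-y^2}$ on $(-1,1)$ and are real elsewhere. Recovering the real part from the imaginary part, we obtain for almost every $|t|<a$
\[
 Z(t)=\frac{2\sqrt{1-t^2}}{\pi}\int_a^1\frac{y^2}{y^2-t^2}\,\frac{\Delta'(y)}{y\sqrt{1-y^2}}\D y .
\]
In particular we may take $Z$ and $W$ continuous on $(-a,a)$, and \eqref{env} then holds at every point of that interval.

In the integral, $\Delta'\leq0$ and $y^2/(y^2-t^2)\geq1/(1-t^2)$. Hence $Z(0)\leq0$ and, as $0\leq v\leq1$,
\[
 Z(t)\leq\frac{Z(0)}{\sqrt{1-t^2}}\leq v(t)Z(0).
\]
Adding $\tau v(t)$ and recalling that $v(0)=1$, we find $W(t)\leq v(t)W(0)$. Now \eqref{env} gives
\[
 (a^2-t^2)^{1/\alpha}\leq W(t)\leq v(t)W(0)\leq v(t),\qquad0\leq t<a .
\]
Thus $a^2\leq t^2+v(t)^\alpha$ for $t<a$. For $t\geq a$ this is obvious, and the proof is complete.
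\end{proof}

\subsection{H-systems}

The T-system and the H-system of a given seed span the same differential Krylov spaces. Theorem~\ref{sharp} therefore also limits how nearly orthogonal in $\mathrm{L}_2$ an H-system can be.

\begin{corollary}\label{Hsys}
Let $V$ obey \eqref{V}. Let $\{\psi_n\}$ be the H-system generated by a seed all of whose derivatives lie in $\HH$, and suppose that it is complete in $\HH$. If $0<\Lambda_0\leq\Lambda_1\leq\cdots$ and
\[
 \sum_n\frac{|c_n|^2}{\Lambda_n}\leq\Bigl\|\sum_nc_n\psi_n\Bigr\|^2\leq\kappa\sum_n\frac{|c_n|^2}{\Lambda_n}
\]
for all finite sequences $(c_n)$, then $\kappa\geq\kappa_\alpha$.
\end{corollary}

\begin{proof}
The inequalities extend by continuity to every $u=\sum c_n\psi_n\in\HH$, and $H[u]=\sum|c_n|^2$. The first gives $B_N\leq\Lambda_N$. If $u\perp\UU_N$ in $\mathrm{L}_2$, then
\[
 \|u\|^2\leq\Bigl\|u-\sum_{n<N}c_n\psi_n\Bigr\|^2\leq\frac{\kappa H[u]}{\Lambda_N}.
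\]
Thus $B_N/J_N\leq\kappa$ for all $N$, and we apply Theorem~\ref{sharp}.
\end{proof}

\subsection{Example: quartic, sextic and octic potentials}

Evaluating the formula of Theorem~\ref{upper}(i) gives the following least values of the stiffness, rounded to three decimals.
\begin{center}
\begin{tabular}{c|c|ccc}
$V(x)$ & $\rho_\alpha$ & $r=1$ & $r=2$ & $r=3$\\\hline
$x^2$ & $1$ & $1$ & $1$ & $1$\\
$x^4$ & $1.669$ & $1.980$ & $1$ & $1$\\
$x^6$ & $2.319$ & $3.532$ & $1.249$ & $1$\\
$x^8$ & $2.963$ & $5.686$ & $1.876$ & $1$
\end{tabular}
\end{center}

Take $V(x)=x^4$, for which $\lambda_N\asymp N^{4/3}$. The Gaussian seed used by Iserles \& Webb (2026, Subsection~4.4) generates the spans of Hermite functions. For these,
\[
 B_N\geq\Bigl(\int x^2|\varphi_{N-1}|^2\D x\Bigr)^2=(N-\tfrac12)^2 ,
\]
so stiffness and distortion are infinite. The seed \eqref{seed}, with $\hat\varphi_0$ proportional to $\exp(-c_4(1+\xi^2)^{3/4})$ and $c_4\approx0.399$, minimises both quantities among complete T-systems. Its stiffness is approximately $1.980$. Its distortion is $\kappa_4\approx3.655$, the minimum in \eqref{kappa} being taken near $t=0.33$. The pentadiagonal basis of Subsection~3.2 starts from the same seed and reduces both quantities to $1$.

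\section{Conclusion}

For potentials obeying \eqref{V} with $\alpha>2$, no choice of seed lets a T-system diagonalise the Hamiltonian asymptotically with a nondecreasing diagonal. The unavoidable losses in stiffness and in distortion are explicit constants, and a single seed of Freud type attains both. They disappear exactly when the half-bandwidth is at least $\rho_\alpha$.

Several matters remain open. We have not determined the least distortion when $1<r<\rho_\alpha$, nor whether an H-system attains the constant in Corollary~\ref{Hsys}. Our results do not cover $\alpha<2$, diagonal scalings that are not monotone, or bases that are rescaled as $N$ changes. Finally, we have not addressed the fast computation of expansion coefficients in the new bases.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arbunich, J., Pusateri, F., Sigal, I.~M. \& Soffer, A. (2021), `Maximal speed of quantum propagation', \emph{Lett.\ Math.\ Phys.} \textbf{111}, 62.
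\item Buyarov, V.~S. \& Rakhmanov, E.~A. (1999), `Families of equilibrium measures in an external field on the real axis', \emph{Sb.\ Math.} \textbf{190}, 791--802.
\item Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.
\item Iserles, A. \& Webb, M. (2019), `Orthogonal systems with a skew-symmetric differentiation matrix', \emph{Found.\ Comput.\ Math.} \textbf{19}, 1191--1221.
\item Iserles, A. \& Webb, M. (2026), `T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix', arXiv:2603.11628.
\item Jagels, C. \& Reichel, L. (2009), `The extended Krylov subspace method and orthogonal Laurent polynomials', \emph{Linear Algebra Appl.} \textbf{431}, 441--458.
\item Landau, H.~J. (1967), `Necessary density conditions for sampling and interpolation of certain entire functions', \emph{Acta Math.} \textbf{117}, 37--52.
\item Larsson, H.~R., Hartke, B. \& Tannor, D.~J. (2016), `Efficient molecular quantum dynamics in coordinate and phase space using pruned bases', arXiv:1606.04004.
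\item Manni, C., Sande, E. \& Speleers, H. (2022), `Application of optimal spline subspaces for the removal of spurious outliers in isogeometric discretizations', \emph{Comput.\ Methods Appl.\ Mech.\ Engrg} \textbf{389}, 114260.
\item Mhaskar, H.~N. \& Saff, E.~B. (1984), `Extremal problems for polynomials with exponential weights', \emph{Trans.\ Amer.\ Math.\ Soc.} \textbf{285}, 203--234.
\item Reed, M. \& Simon, B. (1978), \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press.
\item Ruhe, A. (1984), `Rational Krylov sequence methods for eigenvalue computation', \emph{Linear Algebra Appl.} \textbf{58}, 391--405.
\item Saff, E.~B. \& Totik, V. (1997), \emph{Logarithmic Potentials with External Fields}, Springer.
\item Simon, B. (2009), `Weak convergence of CD kernels and applications', \emph{Duke Math.\ J.} \textbf{146}, 305--330.
\item Weideman, J.~A.~C. \& Trefethen, L.~N. (1988), `The eigenvalues of second-order spectral differentiation matrices', \emph{SIAM J.\ Numer.\ Anal.} \textbf{25}, 1279--1298.
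\end{list}

\end{document}
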